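# Uniqueness in the alpha divergence matching problem for radial kernels without the bijection condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alpha divergence matching model of Chen and Gui compares two images through a similarity kernel $K$. Their uniqueness theorem requires the gradient of $\log K$ to be a bijection. We study radial kernels $K=e^{-h(|x-y|)}$, with $h\in C^1$, $h'(0)=0$ and $h'>0$ elsewhere, and finite measures on $\mathbb R^d$ that do not charge Lipschitz hypersurfaces. We give a sufficient condition for uniqueness that allows $h'$ to take a value several times. When $h\in C^2$ and $h''$ has at most two zeros, we obtain an exact criterion. The optimal scheme is unique for all such measures if and only if
$$K(r_1)K(r_2+r_3-r_1)\ge K(r_2)K(r_3)$$
whenever $r_1<r_2<r_3$ and $h'(r_1)=h'(r_2)=h'(r_3)$. This covers kernels that violate both the twist and the subtwist condition. In contrast, suppose that $h''$ has finitely many zeros, at which $h'$ takes distinct values below its limit at infinity. Then uniqueness holds for all such measures exactly when $K$ is log-concave. In particular it fails for some mixtures of two Gaussians.

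## 1. Introduction

Feature-based image registration represents two images by weighted sets of features and looks for a correspondence between them. In the alpha divergence matching (alpha-D) model of Chen and Gui [3], the features are two measures $\nu_X,\nu_Y$, and a link between $x$ and $y$ is rewarded by a kernel $K(x,y)$. The model is introduced for any decreasing function of the distance $|x-y|$. The shape of this function determines how strongly distant features affect the match.

The main theorem of [3] (Theorem 3.8) states that the optimal matching scheme is unique under three conditions:

- $\log K$ is convex in each variable, or has bounded second derivatives;
- its partial gradients are bijections;
- both measures are absolutely continuous.

For $K=e^{-h(|x-y|)}$, the bijection condition forces $h'$ to be strictly increasing. It holds for a Gaussian, but it can fail once a wider component is added to the kernel. We ask which kernels give uniqueness without it.

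We first review the related work. The alpha-D problem is now understood as an unbalanced transport problem [5, 10]. Liero, Mielke and Savaré [10] proved that its marginals are unique and reduced the uniqueness of the plan to a Monge–Kantorovich (MK) problem. Gallouët, Ghezzi and Vialard [6] used the same reduction to obtain regularity.

For the MK problem, Gangbo and McCann [7] treated strictly convex costs and strictly concave functions of the distance. These results rest on injectivity of the gradient of the cost, called the twist condition; see also [2]. The subtwist condition of Chiappori, McCann and Nesheim [4] is weaker; see also [1, 8]. It allows $x\mapsto c(x,y)-c(x,y')$ two critical points, a global maximum and a global minimum. For a radial cost, critical points lie on the line through $y$ and $y'$, and one checks that the condition holds if $h'$ rises and then falls. It fails as soon as $h'$ rises a second time.

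Beyond that point, McCann and Rifford [11] proved uniqueness when infinite alternating chains of links are negligible, building on the acyclicity criteria of Hestir and Williams [9]. Moameni and Rifford [12] gave further sufficient conditions. We take the idea of following such chains from [11]. Our contribution is to decide, from the profile $h$, when the chains can carry mass. To our knowledge, no necessary and sufficient condition was known for a class of radial costs extending beyond subtwist.

Our results concern the profiles of Assumption 1 below and finite measures that do not charge Lipschitz hypersurfaces. They hold in every dimension and for every $\alpha\in(0,1)$, with no condition on supports or moments.

1. The bijection condition can be replaced by a condition on four radii at which $h'$ takes the same value (Theorem 3.4). The new condition is automatic when $h'$ takes each value at most twice. It also holds for a class of profiles with two or three inflection points (Corollary 1).
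2. If $h\in C^2$ and $h''$ has at most two zeros, uniqueness for all such measures is *equivalent* to one explicit inequality (Theorem 3.6).
3. Suppose that $h\in C^2$ and that $h''$ has finitely many zeros, at which $h'$ takes distinct values below its limit at infinity. Then uniqueness for all such measures is *equivalent* to the convexity of $h$ (Theorem 3.7).

The first result contains Theorem 3.8 of [3] for these radial kernels. All three also hold for the MK problem. We do not obtain an exact criterion for arbitrary profiles, and we do not treat kernels that are not translation invariant.

The rest of the paper is arranged as follows. Section 2 formulates the problem and relates it to the MK problem. Section 3 proves the three theorems, and Section 4 gives examples. Two standard lemmas are proved in the appendices.

## 2. Background & problem formulation

### 2.1. MK mass transport

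Let $c:\mathbb R^d\to[0,\infty)$ be continuous. A plan between two measures of equal finite mass is a measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$ having them as marginals. It is optimal if it minimizes $\int c(y-x)\,d\gamma$. We use the following classical result [7, Theorems 2.3 and 2.7].

**Theorem 2.1.** *If $\gamma$ is an optimal plan of finite cost, there are functions $\phi,\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ such that*
$$D(x,y):=\phi(x)+\psi(y)+c(y-x)\ge0 \tag{1}$$
*everywhere, and $D=0$ on the support of $\gamma$.*

We write $\Gamma=\{D=0\}$ and call its elements *links*.

### 2.2. The alpha-D problem

Fix $\alpha\in(0,1)$ and nonzero finite measures $\nu_X,\nu_Y$ on $\mathbb R^d$. Let $K(x,y)=e^{-c(y-x)}$. A *matching scheme* is a pair $(\nu^X,\nu^Y)$ of measures on $\mathbb R^d\times\mathbb R^d$ such that $\nu^X$ has first marginal $\nu_X$ and $\nu^Y$ has second marginal $\nu_Y$. The problem is to maximize
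$$L(\nu^X,\nu^Y)=\int K\Big(\frac{d\nu^X}{d\omega}\Big)^{\alpha}\Big(\frac{d\nu^Y}{d\omega}\Big)^{1-\alpha}d\omega,\qquad \omega=\nu^X+\nu^Y .$$

A *Lipschitz hypersurface* is the graph of a Lipschitz function over a hyperplane, and a single point if $d=1$. A measure is *regular* if it vanishes on every Lipschitz hypersurface. Absolutely continuous measures are regular. We call $K$ *uniquely matching* if the optimal scheme is unique for all nonzero finite regular $\nu_X,\nu_Y$.

**Assumption 1.** $c(z)=h(|z|)$, where $h\in C^1([0,\infty))$, $h(0)=h'(0)=0$, and $h'>0$ on $(0,\infty)$.

We extend $h$ evenly to $\mathbb R$ and call $h'(r)$ the *slope* at $r$. By zeros of $h''$ we always mean zeros in $(0,\infty)$.

### 2.3. Connection to the MK problem

The next lemma is known in substance from [5, 10]. We prove it in Appendix A.

**Lemma 2.2.** *There are positive densities $a,b$ and a nonempty convex set $\mathcal F$ of optimal MK plans of finite cost between $a\nu_X$ and $b\nu_Y$, such that the optimal schemes are exactly the pairs $(\gamma/a(x),\gamma/b(y))$ with $\gamma\in\mathcal F$.*

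To construct examples we go in the opposite direction. Let $\gamma$ have compactly supported marginals $\mu,\nu$. Suppose that $\phi,\psi$ are continuous on the supports of $\mu,\nu$, that (1) holds on the product of these supports, and that $D=0$ $\gamma$-a.e. Put
$$a=e^{\phi/\alpha},\qquad b=e^{\psi/(1-\alpha)},\qquad \nu_X=\mu/a,\qquad \nu_Y=\nu/b. \tag{2}$$
Then $K\le a^\alpha b^{1-\alpha}$. As in [3, Theorem 3.2], Young's inequality bounds $L$ by $\alpha\int a\,d\nu_X+(1-\alpha)\int b\,d\nu_Y$, which is the mass of $\gamma$. The scheme $(\gamma/a,\gamma/b)$ attains this bound, so it is optimal.

## 3. Theoretical discussion: chains, uniqueness, loops

### 3.1. Chains of links

In this subsection $c$ is any nonnegative $C^1$ function. The first lemma is a standard consequence of monotonicity (compare [2, 7]) and is proved in Appendix B.

**Lemma 3.1.** *Let $\Gamma=\{D=0\}$, with $D$ as in (1). For every $x$ outside a countable union of Lipschitz hypersurfaces, $\nabla c(y-x)$ is the same for all $y$ with $(x,y)\in\Gamma$. The same holds with the roles of $x$ and $y$ exchanged.*

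We call the points outside these exceptional sets *good*. Since $c$ depends only on $y-x$, the same vector $\nabla c(y-x)$ appears at both ends of a link. It is therefore conserved along a chain of good points.

**Lemma 3.2.** *Suppose that $\nu_X,\nu_Y$ are regular and the optimal scheme is not unique. Then there are a function $D$ as in (1) and good points $x_n,y_n$, $n\in\mathbb Z$, such that:*

1. *$(x_n,y_n)$ and $(x_{n+1},y_n)$ are links, $x_{n+1}\ne x_n$, and $y_{n+1}\ne y_n$;*
2. *$\nabla c(y-x)$ takes the same value $p$ on all these links;*
3. *every $(x_m,y_m)$ is a cluster point of $(x_n,y_n)$, both as $n\to+\infty$ and as $n\to-\infty$.*

*Proof.* Take $\gamma\ne\gamma'$ in $\mathcal F$, and apply Theorem 2.1 to $(\gamma+\gamma')/2$. Let $\gamma_\pm$ be the positive and negative parts of $\gamma-\gamma'$, normalized to mass one. They have the same marginals, these marginals are regular, and $\gamma_\pm$ are concentrated on disjoint Borel subsets $\Gamma_\pm$ of $\Gamma$.

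Disintegrate $\gamma_+$ with respect to $x$ and $\gamma_-$ with respect to $y$, and use the two transition kernels alternately. This gives a stationary random sequence $(x_n,y_n)_{n\in\mathbb Z}$ in which $(x_n,y_n)$ has law $\gamma_+$ and $(x_{n+1},y_n)$ has law $\gamma_-$.

Almost surely all the points are good, $(x_n,y_n)\in\Gamma_+$ and $(x_{n+1},y_n)\in\Gamma_-$. Property 1 follows because $\Gamma_+\cap\Gamma_-=\emptyset$, and property 2 follows from Lemma 3.1. Property 3 holds almost surely by the Poincaré recurrence theorem. Choose one realization with all these properties. $\square$

### 3.2. Uniqueness without the bijection condition

From now on Assumption 1 is in force. Define
$$G(r,s,t):=h(r+t-s)+h(s)-h(r)-h(t),$$
which is symmetric in $r$ and $t$. If $r<s<t$ and $\delta=\min(s-r,t-s)$, the points $s$ and $r+t-s$ are $r+\delta$ and $t-\delta$ in some order. Hence
$$G(r,s,t)=\int_0^\delta\big(h'(r+\tau)-h'(t-\tau)\big)\,d\tau . \tag{3}$$

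**Definition 3.3.** A triple $(r,s,t)$ of positive radii with a common slope $q$ is *admissible* if $G(r,s,t)>0$, or if $G(r,s,t)=0$ and $h'(r+t-s)=q$.

**Assumption 2.** There are no positive radii $t,r,r',r''$ with a common slope, satisfying $t>r$ and $r<r'<r''$, for which both $(t,r,r')$ and $(r,r',r'')$ are admissible.

This holds trivially when $h'$ takes each value at most twice, and in particular under the bijection condition.

**Theorem 3.4 (Uniqueness).** *Under Assumptions 1 and 2, $K$ is uniquely matching.*

*Proof.* Suppose not, and take the chain of Lemma 3.2. If $p=0$, every link of the chain has $y=x$, so $x_1=x_0$, which is excluded. Thus $p=qe$ with $q>0$ and $|e|=1$. It follows that
$$y_n-x_n=\ell_{2n}e,\qquad y_n-x_{n+1}=\ell_{2n+1}e,$$
where all the lengths $\ell_m$ are positive and have slope $q$. Consecutive lengths are different, by property 1.

We claim that any three consecutive lengths $(r,s,t)$ form an admissible triple. Since $G$ is symmetric in $r$ and $t$, we may write the corresponding links as $(x',y)$, $(x,y)$, $(x,y')$. Then $y'-x'=(r+t-s)e$, and
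$$0\le D(x',y')=D(x',y')+D(x,y)-D(x',y)-D(x,y')=G(r,s,t).$$
If equality holds, $(x',y')$ is a link. Since $x'$ is good, $\nabla c(y'-x')=p$, that is, $h'(r+t-s)=q$. This proves the claim.

Suppose that the differences $\ell_{m+1}-\ell_m$ alternate in sign. Then $(x_{n+1}-x_n)\cdot e=\ell_{2n}-\ell_{2n+1}$ has a constant sign. So $x_n\cdot e$ is strictly monotone, contradicting property 3.

Hence some three consecutive lengths are monotone. Extend them to a maximal monotone run. This run is finite, because by property 3 the sequence $\ell_{2n}$ cannot be strictly monotone on a half-line. Let $r<r'<r''$ be the three smallest terms of the run, and let $t$ be the neighbor of $r$ outside the run. Maximality gives $t>r$. Both $(t,r,r')$ and $(r,r',r'')$ are admissible by the claim, contradicting Assumption 2. $\square$

The following case is easy to check in practice. It allows a second peak of $h'$, provided that this peak is low.

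**Corollary 1.** *Let $0<\rho_1<\rho_2<\rho_3\le\infty$. Suppose that $h'$ strictly increases on $[0,\rho_1]$, strictly decreases on $[\rho_1,\rho_2]$, strictly increases on $[\rho_2,\rho_3)$, and strictly decreases beyond $\rho_3$ if $\rho_3<\infty$. Let $m=\sup_{r\ge\rho_2}h'(r)$. If $m<\infty$ and $h(r)\ge mr$ on $[\rho_2,\rho_3)$, then $K$ is uniquely matching.*

*Proof.* Let $t,r,r',r''$ be ordered as in Assumption 2, with common slope $q$. Each monotone branch contains at most one radius of slope $q$. Therefore $r''>\rho_2$ and $q\le m$.

If $r>\rho_1$, then $r,r',r''$ lie on the last three branches. So $h'<q$ on $(r,r')$ and $h'>q$ on $(r',r'')$, and (3) gives $G(r,r',r'')<0$.

If $r\le\rho_1$, then $t>\rho_1$ and $\rho_1<r'<\rho_3$. We have $h'\le m$ on $[t,\infty)$ and on $[r',\infty)$. The latter bound and the hypothesis give $h(r')\ge mr'$. Also $h(r)<mr$, since $h'<q$ on $[0,r)$. Consequently
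$$h(t+r'-r)-h(t)\le m(r'-r)<h(r')-h(r),$$
which says that $G(t,r,r')<0$. In both cases Assumption 2 holds. $\square$

**Remark 1.** Radial symmetry is not needed in the two-to-one case. Suppose that $c\ge0$ is $C^1$ and that $\nabla c$ takes each value at most twice. The vectors $y-x$ along the chain of Lemma 3.2 then alternate between two values. So $x_{n+1}-x_n$ is a nonzero constant, contradicting property 3. Hence $e^{-c(y-x)}$ is uniquely matching.

### 3.3. The loop structure

In [3, Example 2], a loop of six links causes non-uniqueness for point sets. We show that three radii of equal slope can produce a continuous family of such loops, and hence non-uniqueness for densities. For radii $r_1<r_2<r_3$ and $\{i,j,k\}=\{1,2,3\}$, write
$$G_k=G(r_i,r_k,r_j),\qquad w_k=1/h''(r_k).$$

**Lemma 3.5.** *Let $h\in C^2$, and let $0<r_1<r_2<r_3$ have a common slope $q$. Suppose that $h''(r_1)>0$, $h''(r_2)<0$, $h''(r_3)>0$, and*
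$$G_1,G_2,G_3>0,\qquad |w_1-w_3|<|w_2|. \tag{4}$$
*Then, for every $d$ and $\alpha$, there are $\nu_X,\nu_Y$ with continuous compactly supported densities for which the optimal scheme is not unique.*

*Proof.* First let $d=1$. For $v$ near $q$, let $r_k(v)$ be the local $C^1$ solution of $h'(r_k(v))=v$, so that $r_k'(q)=w_k$. Define
$$x_i(v)=r_i(v)-\tfrac12\sum_{l=1}^3 r_l(v),\qquad y_i(v)=-x_i(v),\qquad f_i(v)=h(r_i(v))-\tfrac12\sum_{l=1}^3h(r_l(v)).$$
For $\{i,j,k\}=\{1,2,3\}$ we have
$$y_j-x_i=r_k,\qquad f_i+f_j+h(r_k)=0,\qquad f_i'(v)=v\,x_i'(v). \tag{5}$$
At $v=q$ we have $2x_i'=w_i-w_j-w_k$. By (4), $x_1'>0$, $x_3'>0$ and $x_2'<0$. Checking the three values of $k$ gives
$$-x_i'x_j'/w_k>0. \tag{6}$$

Let $I$ be a small closed interval around $q$. Each $x_i$ is a diffeomorphism of $I$ onto its image, and the three images are disjoint. The same is true of the $y_i$. Define
$$\phi(x_i(v))=f_i(v),\qquad \psi(y_i(v))=f_i(v).$$
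We verify (1) for each pair $(x_i(v),y_j(u))$ with $u,v\in I$.

If $i=j$, the value of $D$ at $u=v=q$ is $G_i>0$. It remains positive when $I$ is small.

If $i\ne j$, then $D=0$ for $v=u$, by (5). Moreover
$$\partial_vD=x_i'(v)B(v,u),\qquad B(v,u):=v-h'\big(y_j(u)-x_i(v)\big),$$
and $B(u,u)=0$. At $u=v=q$, the identity $x_i'+x_j'=-w_k$ gives
$$\partial_vB=1+x_i'/w_k=-x_j'/w_k .$$
By (6), $x_i'\,\partial_vB>0$ on $I\times I$ when $I$ is small. Thus $\partial_vD$ has the sign of $v-u$, and $D\ge0$.

Let $\chi$ be a nonzero measure on $I$ with a continuous density vanishing at the endpoints. With indices taken modulo 3, set
$$\gamma_\pm=\sum_{i=1}^3(x_i,y_{i\pm1})_\#\chi .$$
These two measures are different, and $D=0$ on both. They have the same marginals, which have continuous compactly supported densities. By (2), they give two different optimal schemes for the same $\nu_X,\nu_Y$.

For $d\ge2$, write $x=(x^1,\bar x)$ and $y=(y^1,\bar y)$. Let $\lambda$ be a probability measure on $\mathbb R^{d-1}$ with a continuous compactly supported density. Take the plans under which $(x^1,y^1)$ is distributed as $\gamma_\pm$ and, independently, $\bar x=\bar y$ has law $\lambda$. Use the potentials $\phi(x^1)$ and $\psi(y^1)$. Since $h(|y-x|)\ge h(y^1-x^1)$, with equality when $\bar x=\bar y$, the same argument applies. $\square$

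### 3.4. Necessary and sufficient conditions

Lemma 3.5 requires four inequalities. When $h$ has two inflection points, we show that the single inequality $G_1>0$ at one slope yields all four at a possibly different slope. This closes the gap with Theorem 3.4.

We will use the function $F(r)=h(r+s)-h(r)$. If $s=r_3-r_1$, then
$$G_1=F(r_2)-F(r_1),\qquad G_3=F(r_1)-F(r_2-s). \tag{7}$$

**Theorem 3.6 (Exact criterion).** *Let $h\in C^2$ satisfy Assumption 1, and suppose that $h''$ has at most two zeros. For every $d\ge1$ and $\alpha\in(0,1)$, the kernel $K$ is uniquely matching if and only if*
$$h(r_1)+h(r_2+r_3-r_1)\le h(r_2)+h(r_3) \tag{8}$$
*whenever $0<r_1<r_2<r_3$ and $h'(r_1)=h'(r_2)=h'(r_3)$. If (8) fails, uniqueness already fails for continuous compactly supported densities.*

*Proof.* Unless $h''$ has two zeros $\rho_1<\rho_2$ and the sign pattern $+,-,+$, the function $h'$ takes each value at most twice. Then (8) is vacuous and Theorem 3.4 applies. So assume this sign pattern, and put
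$$q_-=h'(\rho_2),\qquad q_+=h'(\rho_1),\qquad q_\infty=\lim_{r\to\infty}h'(r),\qquad q^*=\min(q_+,q_\infty).$$
A slope $v$ is attained three times exactly when $q_-<v<q^*$. Denote the solutions by $r_1(v)<r_2(v)<r_3(v)$. They are $C^1$, with derivatives $w_1>0$, $w_2<0$ and $w_3>0$. Condition (8) says that $G_1(v)\le0$ for all these $v$.

*Sufficiency.* In Assumption 2 we must have $(r,r',r'')=(r_1,r_2,r_3)$ and $t\in\{r_2,r_3\}$.

For $t=r_3$ we have $G(t,r_1,r_2)=G_1\le0$. Also $r_2+r_3-r_1>r_3$, so this radius does not have slope $v$. The triple is therefore not admissible.

For $t=r_2$, note that $h'(r_2+\tau)<h'(r_3+\tau)$ for every $\tau>0$. Indeed, if $r_2+\tau\le r_3$, the left side is at most $v$ and the right side exceeds $v$. Otherwise both points lie on the last increasing branch. Integrating over $0<\tau<r_2-r_1$ gives $G(r_2,r_1,r_2)<G_1\le0$.

Hence Assumption 2 holds, and Theorem 3.4 applies.

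*Necessity.* Suppose that $G_1$ is positive at some slope. We find a slope satisfying (4) in three steps.

*Step 1.* We have
$$G_1(v)=\int_0^{r_2-r_1}\big(h'(r_3+\tau)-h'(r_1+\tau)\big)\,d\tau .$$
If $q_\infty>q_+$, then $r_2-r_1\to0$ and $r_3$ stays bounded as $v\uparrow q^*$, so $G_1\to0$. If $q_\infty\le q_+$, then $G_1(v)\le(q_\infty-v)\rho_2$. In both cases $\limsup_{v\uparrow q^*}G_1\le0$.

By the mean value theorem, there is therefore a slope $q$ with $G_1(q)>0$ and $G_1'(q)<0$. Differentiation gives
$$G_1'(v)=\big(h'(r_2+r_3-r_1)-v\big)(w_2+w_3-w_1),$$
and the first factor is positive. Hence
$$G_1(q)>0,\qquad w_3(q)<w_1(q)+|w_2(q)|. \tag{9}$$

*Step 2.* Extend $r_1$ and $r_3$ continuously to $q_-$, so that $r_3(q_-)=\rho_2$. Let $s$ be the maximum of $r_3-r_1$ on $[q_-,q]$, attained at $\hat q$. As $v\downarrow q_-$, we have $w_3\to+\infty$ while $w_1$ stays bounded. So $\hat q>q_-$.

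If $\hat q<q$, then $w_1(\hat q)=w_3(\hat q)$. If $\hat q=q$, then $w_3(q)\ge w_1(q)$, and (9) applies. In both cases $|w_1-w_3|<|w_2|$ at $\hat q$.

*Step 3.* Write $r_j=r_j(q)$ and $\hat r_j=r_j(\hat q)$, so that $\hat r_1\le r_1<r_2\le\hat r_2$. Define $F$ with the shift $s=\hat r_3-\hat r_1$. We claim that
$$F'\ge0\quad\text{on }[\hat r_2-s,\ r_1]. \tag{10}$$
If $r=r_1(v)$ with $v\in[q_-,q]$, then $r+s\ge r_3(v)$, so $h'(r+s)\ge v=h'(r)$. If $\hat r_2-s\le r<r_1(q_-)$, then $r+s>\rho_1$, so $h'(r+s)\ge q_->h'(r)$. This proves (10).

The inequality is strict at $\hat r_2-s$, because this point is smaller than $\hat r_1$. By (7), $G_3(\hat q)>0$.

Next, $G_1(\hat q)=\int_{\hat r_1}^{\hat r_2}F'$. We split the interval into three parts.

- On $[\hat r_1,r_1]$ the integrand is nonnegative, by (10).
- On $[r_1,r_2]$ we have $r+s\ge r+r_3-r_1\ge r_3$. Since $h'$ increases beyond $r_3$, this part contributes at least $G_1(q)>0$.
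- On $[r_2,\hat r_2]$ we have $h'(r)\le q\le h'(r+s)$.

Thus $G_1(\hat q)>0$. Finally, $h'>\hat q$ on $(\hat r_1,\hat r_2)$ and $h'<\hat q$ on $(\hat r_2,\hat r_3)$, so $G_2(\hat q)>0$ by (3). Lemma 3.5 now applies at the slope $\hat q$. $\square$

A similar choice of the largest shift works with any finite number of inflection points, if the tail of $h$ is steep enough.

**Theorem 3.7 (Steep tails).** *Let $h\in C^2$ satisfy Assumption 1. Suppose that $h''$ has finitely many zeros, and that the slopes at these zeros are pairwise distinct and smaller than $\lim_{r\to\infty}h'(r)\in[0,\infty]$. For every $d\ge1$ and $\alpha\in(0,1)$, the kernel $K$ is uniquely matching if and only if $h$ is convex. Otherwise uniqueness fails for some continuous compactly supported densities.*

*Proof.* If $h$ is convex, then $h'$ is strictly increasing and Theorem 3.4 applies. Suppose that $h$ is not convex.

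By hypothesis, for all large $r'$ we have $h'(r')>h'(r)$ whenever $0\le r<r'$. Hence
$$s:=\max\{r'-r:\ 0\le r\le r',\ h'(r')\le h'(r)\}$$
is positive and is attained at some pair $r_1<r_3$. Maximality gives the following facts:

- $r_1>0$ and $h'(r_1)=h'(r_3)=:q$;
- $h'<q$ on $(-\infty,r_1)$ and $h'>q$ on $(r_3,\infty)$;
- $F'(r)=h'(r+s)-h'(r)\ge0$ for $r\ge0$.

Since $h'$ is odd and positive on $(0,\infty)$, the last inequality holds for all real $r$.

The function $F'$ attains its minimum at $r_1$, so $h''(r_1)=h''(r_3)$. This common value is nonzero, because distinct zeros of $h''$ have distinct slopes. It is positive, because $h'<q$ to the left of $r_1$.

Let $r_1+\delta_1$ and $r_3-\delta_3$ be the first and last points of $(r_1,r_3)$ with slope $q$. Then $h'>q$ on $(r_1,r_1+\delta_1)$ and $h'<q$ on $(r_3-\delta_3,r_3)$. Put $r_2=r_1+\delta_1$ if $\delta_1\le\delta_3$, and $r_2=r_3-\delta_3$ otherwise. By (3), $G_2>0$. Moreover $F'\ge0$, with strict inequality at $r_2$ and at $r_2-s$. So (7) gives $G_1>0$ and $G_3>0$.

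Since $h''$ has finitely many zeros, it is negative on a small open interval with endpoint $r_2$. This interval lies to the left of $r_2$ in the first case and to the right in the second. Move $r_2$ slightly into it, and move $r_1,r_3$ by the inverse function theorem so that the three slopes remain equal.

As the displacement tends to zero, the $G_k$ stay positive and $w_1-w_3\to0$. Meanwhile $|w_2|$ is bounded away from zero, because $h''$ is locally bounded. Thus (4) holds for a small displacement, and Lemma 3.5 applies. $\square$

**Remark 2.** Lemma 3.2 uses only two distinct optimal MK plans of finite cost with the same regular marginals. The plans $\gamma_\pm$ of Lemma 3.5 are optimal for the MK problem, by (1). Hence Theorems 3.4, 3.6 and 3.7 also hold for the MK problem with cost $h(|x-y|)$, among regular marginals of equal mass and finite optimal cost.

## 4. Examples

**Example 1 (Uniqueness beyond subtwist).** For $\kappa>0$, let
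$$h(r)=\sqrt{1+r^2}-1+\kappa\big(1-(1+r^2)^{-3/2}\big).$$
With $v=r/\sqrt{1+r^2}$, we have $h'=v\big(1+3\kappa(1-v^2)^2\big)$, which tends to $1$ at infinity. The function $h''$ has the sign of
$$1+3\kappa(1-v^2)(1-5v^2).$$
So $h$ is convex for $\kappa\le5/12$ and has two inflection points $\rho_1<\rho_2$ for $\kappa>5/12$. There are at least three regimes.

- For $\kappa\le5/12$, the kernel is uniquely matching by Theorem 3.4.
- As $\kappa\downarrow5/12$, the slopes at both inflection points tend to $\frac65\sqrt{3/5}<1$. By Theorem 3.7, the kernel is not uniquely matching when $\kappa$ is slightly larger than $5/12$.
- For $\kappa\ge1$, the function $h(r)-r$ decreases on $[\rho_2,\infty)$ to $\kappa-1\ge0$. By Corollary 1, with $m=1$ and $\rho_3=\infty$, the kernel is uniquely matching again.

The last case is covered neither by [3] nor by the subtwist condition. For small $s>0$, the equation $h'(r+s)=h'(r)$ has a solution near each of $\rho_1$ and $\rho_2$. If $|y-y'|=s$, the function $x\mapsto h(|x-y|)-h(|x-y'|)$ therefore has at least four critical points.

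**Example 2 (Two Gaussian scales).** Let
$$K(r)=\frac{e^{-r^2}+\varepsilon e^{-\beta r^2}}{1+\varepsilon},\qquad 0<\beta<1,\quad \varepsilon>0.$$
Put $t=(1-\beta)r^2$ and $E=\varepsilon e^t$. Then $h'=2r(1+\beta E)/(1+E)\to\infty$, and $h''$ has the sign of
$$\Theta(t)=\beta\varepsilon e^t+\varepsilon^{-1}e^{-t}+1+\beta-2(1-\beta)t .$$
The function $\Theta$ is strictly convex, so it has at most two zeros. If it has two, it is negative between them, and the corresponding slopes are distinct.

By Theorem 3.7, $K$ is uniquely matching if and only if $\Theta\ge0$ on $[0,\infty)$. Taking $t=\log(1/\varepsilon)$ shows that uniqueness fails whenever
$$\varepsilon<e^{-(1+\beta)/(1-\beta)}.$$
For instance, it fails for the kernel proportional to $e^{-r^2}+0.04\,e^{-r^2/2}$.

## Appendix A. Proof of Lemma 2.2

Let $\Phi(u)=u\log u-u$. For a finite measure $\gamma$ with marginals $a_\gamma\nu_X$ and $b_\gamma\nu_Y$, put
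$$J(\gamma)=\int c(y-x)\,d\gamma+\alpha\int\Phi(a_\gamma)\,d\nu_X+(1-\alpha)\int\Phi(b_\gamma)\,d\nu_Y .$$
Set $J=+\infty$ if the marginals are not of this form.

The functional $J$ is convex, bounded below and weakly lower semicontinuous, and $J(0)=0$. On its sublevel sets the marginal densities are uniformly integrable, so these sets are bounded and tight. Hence the set $\mathcal F$ of minimizers is nonempty and convex. By strict convexity of $\Phi$, all minimizers have the same densities $a,b$. Each of them is an optimal MK plan of finite cost between $a\nu_X$ and $b\nu_Y$.

Suppose that $a=0$ on a bounded set $U$ with $\nu_X(U)>0$. Choose a bounded set $V$ with $\nu_Y(V)>0$ on which $b$ is bounded. Adding $\epsilon\,\nu_X|_U\otimes\nu_Y|_V$ to a minimizer changes $J$ by at most $C_1\epsilon\log\epsilon+C_2\epsilon$, where $C_1>0$. This is negative for small $\epsilon$, a contradiction. So $a>0$ almost everywhere, and likewise $b>0$.

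For $\gamma\in\mathcal F$, the pair $(\gamma/a,\gamma/b)$ is a scheme. The inequality $e^{-u}\ge1-u$ gives
$$L(\gamma/a,\gamma/b)=\int e^{-c-\alpha\log a-(1-\alpha)\log b}\,d\gamma\ge-J(\gamma)=-\min J. \tag{11}$$

Conversely, take any scheme, and let $\gamma$ be the measure whose density with respect to $\omega$ is the integrand in $L$. Its mass is $L(\nu^X,\nu^Y)$. The densities $A=d\gamma/d\nu^X$ and $B=d\gamma/d\nu^Y$ satisfy
$$c+\alpha\log A+(1-\alpha)\log B=0\qquad\gamma\text{-a.e.}$$
The negative parts of the three terms are $\gamma$-integrable, so all three terms are integrable.

The conditional Jensen inequality gives $\int\Phi(a_\gamma)\,d\nu_X\le\int\Phi(A)\,d\nu^X$, with equality only if $A=a_\gamma(x)$ $\nu^X$-a.e. The same holds for $B$. Therefore
$$J(\gamma)\le-L(\nu^X,\nu^Y). \tag{12}$$

By (11) and (12), $\max L=-\min J$, and the schemes in (11) are optimal. For any optimal scheme, equality holds in (12) and $\gamma\in\mathcal F$. Then $A=a(x)$ and $B=b(y)$, so the scheme is $(\gamma/a,\gamma/b)$. $\square$

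## Appendix B. Proof of Lemma 3.1

Suppose that $x_0$ has links to $y_0$ and $y_0'$ with different gradients. There are balls $U\ni x_0$, $V\ni y_0$, $V'\ni y_0'$ with rational centers and radii, and a rational vector $v\ne0$, such that
$$|\nabla c(y-x)-\nabla c(y'-x)-v|\le|v|/2\qquad\text{for }(x,y,y')\in U\times V\times V'.$$
Let $E$ be the set of points of $U$ having a link into $V$ and a link into $V'$. There are only countably many such sets, so it suffices to place each of them in a Lipschitz hypersurface.

Take $x,\tilde x\in E$ and links $(x,y)$, $(\tilde x,y')$ with $y\in V$, $y'\in V'$. By (1),
$$c(y-x)-c(y'-x)\le c(y-\tilde x)-c(y'-\tilde x).$$
The mean value theorem on the segment $[x,\tilde x]$ gives $v\cdot(\tilde x-x)\le|v||\tilde x-x|/2$. Exchanging $x$ and $\tilde x$, we obtain
$$|v\cdot(\tilde x-x)|\le|v||\tilde x-x|/2 .$$
Thus $E$ lies in the graph of a Lipschitz function over $v^\perp$. The proof for $y$ is the same. $\square$

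## References

[1] N. Ahmad, H. K. Kim and R. J. McCann, *Optimal transportation, topology and uniqueness*, Bull. Math. Sci., 1 (2011), 13–32.

[2] T. Champion and L. De Pascale, *On the twist condition and c-monotone transport plans*, Discrete Contin. Dyn. Syst., 34 (2014), 1339–1353.

[3] P. Chen and C. Gui, *Alpha divergences based mass transport models for image matching problems*, Inverse Probl. Imaging, 5 (2011), 551–590.

[4] P.-A. Chiappori, R. J. McCann and L. P. Nesheim, *Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness*, Econom. Theory, 42 (2010), 317–354.

[5] L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard, *Unbalanced optimal transport: dynamic and Kantorovich formulations*, J. Funct. Anal., 274 (2018), 3090–3123.

[6] T. Gallouët, R. Ghezzi and F.-X. Vialard, *Regularity theory and geometry of unbalanced optimal transport*, arXiv:2112.11056.

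[7] W. Gangbo and R. J. McCann, *The geometry of optimal transportation*, Acta Math., 177 (1996), 113–161.

[8] W. Gangbo and R. J. McCann, *Shape recognition via Wasserstein distance*, Quart. Appl. Math., 58 (2000), 705–737.

[9] K. Hestir and S. C. Williams, *Supports of doubly stochastic measures*, Bernoulli, 1 (1995), 217–243.

[10] M. Liero, A. Mielke and G. Savaré, *Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures*, Invent. Math., 211 (2018), 969–1117.

[11] R. J. McCann and L. Rifford, *The intrinsic dynamics of optimal transport*, J. Éc. polytech. Math., 3 (2016), 67–98.

[12] A. Moameni and L. Rifford, *Uniquely minimizing costs for the Kantorovitch problem*, Ann. Fac. Sci. Toulouse Math., 29 (2020), 507–563.
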